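\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\cf}{\mathcal F}
\newcommand{\ce}{\mathcal E}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\te}{\vartheta}
\newcommand{\ep}{\varepsilon}
\newcommand{\oy}{\overline{Y}}
\newcommand{\wick}[1]{{:}#1{:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Hidden SDEs with additive fractional noise]{Identification of hidden stochastic differential equations with additive fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

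\begin{abstract}
A contractive stochastic differential equation with additive fractional noise of Hurst parameter $H\ne1/2$ is observed at a fixed time step through an unknown noisy sensor. We prove that the law of the observations determines the minimal dimension, the Hurst parameter, the drift, the noise covariance and the sensor, up to an affine change of coordinates. The condition is that this law reacts at first order when a constant is added to the drift, and a generic scalar sensor satisfies it. For $H>1/2$ it suffices that the constant be identifiable up to countably many values. Both statements fail for Brownian noise. A strongly consistent least square-type estimator follows.
\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with the $\R^d$-valued stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
Y_t=y_0+\int_0^t b(Y_s)\,ds+\si B_t,\qquad t\ge0 .
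\end{equation}
The noise $B$ is a $d$-dimensional fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$. Its components are thus independent centred Gaussian processes with $B_0=0$ and $\be|B^a_t-B^a_s|^2=|t-s|^{2H}$.

The solution is hidden. At the times $t_k=kh$, where $h>0$ is fixed and may be large, a sensor returns values $X_k\in\R^m$. Given $B$, these are independent with laws $Q(Y_{t_k})$, for some Markov kernel $Q$. The main example is
\begin{equation}\label{eq:sensor}
X_k=g(Y_{t_k})+\ep_k,\qquad g:\R^d\to\R,
\end{equation}
with i.i.d.\ errors $\ep_k$ independent of $B$. Binary and count data are covered as well. The unknown is the entire model $\te=(d,H,b,\si,Q)$.

Neuenkirch and Tindel \cite{NT} constructed a drift estimator from discrete observations of $Y$ itself. They proved its consistency under an identifiability hypothesis, and asked for criteria under which that hypothesis holds. They also found that the memory of the noise changes what the data reveal: their contrast has one limit for $H>1/2$ and another for $H=1/2$. We study the question behind such hypotheses, namely what the law of the data determines. We show that memory reduces the identifiability of the whole model $\te$ to that of $d$ real numbers, the coordinates of a constant added to the drift.

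All models below satisfy the following assumption. Its condition on the drift is the inward condition of \cite{NT}, and no gradient structure is required.

\begin{hypothesis}\label{hyp:model}
The matrix $\si\in\R^{d\times d}$ is invertible, and:

\noindent\emph{(i)} $b\in\mathcal C^1(\R^d;\R^d)$, and there are $\la,C,N>0$ such that for all $x,y\in\R^d$
$$
\langle b(x)-b(y),x-y\rangle\le-\la|x-y|^2,\qquad |\partial_xb(x)|\le C(1+|x|^N).
$$

\noindent\emph{(ii)} The function $Q\phi(x)=\int\phi\,dQ(x)$ is Lipschitz for every bounded Lipschitz $\phi$.
\end{hypothesis}

The solution of \eqref{eq:sde} then approaches a stationary solution $\oy$, see Section \ref{sec:erg}.

\begin{notation}
For $c\in\R^d$, let $P^c$ be the law of $(X_k)_{k\ge0}$ in the stationary regime when $b$ is replaced by $b+\si c$. A \emph{test function} is a product $\Phi(x_0,\dots,x_\ell)=\prod_{j=0}^{\ell}\phi_j(x_j)$ of bounded Lipschitz functions. We set
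$$
\mu_\Phi(c)=\int\Phi\,dP^c,\qquad \overline\Phi_n=\frac1n\sum_{k=0}^{n-1}\Phi(X_k,\dots,X_{k+\ell}).
$$
Objects attached to a second model $\tilde\te$ carry a tilde.
\end{notation}

The data cannot reveal the coordinates of the hidden space. We therefore call $\te$ and $\tilde\te$ \emph{equivalent} if $\tilde d=d$, $\tilde H=H$, and some invertible affine map $\psi(x)=Mx+\psi(0)$ satisfies
\begin{equation}\label{eq:equiv}
\tilde b\circ\psi=Mb,\qquad \tilde\si\tilde\si^{\top}=M\si\si^{\top}M^{\top},\qquad \tilde Q\circ\psi=Q .
\end{equation}
The gradients in the next condition exist by Lemma \ref{lem:sde-local}.

\begin{hypothesis}\label{hyp:rank}
The vectors $\nabla\mu_\Phi(0)$, where $\Phi$ runs through the test functions, span $\R^d$.
\end{hypothesis}

Our first main result reads as follows.

\begin{theorem}\label{thm:main}
Let $\te$ satisfy Hypothesis \ref{hyp:rank}, with $H\ne1/2$. Let $\tilde\te$ be any model with $\tilde P^0=P^0$. Then $\tilde H=H$ and $\tilde d\ge d$. If $\tilde d=d$, then $\tilde\te$ is equivalent to $\te$.
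\end{theorem}

One can always append coordinates that the sensor ignores, so only the minimal dimension can be identified. A single scalar sensor is typically enough, however large $d$ is:

\begin{proposition}\label{prop:generic}
Fix $d,H,b,\si$. In the Banach space of bounded Lipschitz functions on $\R^d$ there is an open dense set of $g$ for which the sensor \eqref{eq:sensor} satisfies Hypothesis \ref{hyp:rank}, for every $h$ and every law of the errors.
\end{proposition}

In the long memory regime of \cite{NT}, the first order condition can be replaced by a weak form of identifiability of the constant $c$.

\begin{hypothesis}\label{hyp:count}
The map $c\mapsto P^c$ is at most countable-to-one on some non-empty open subset of $\R^d$.
\end{hypothesis}

\begin{theorem}\label{thm:long}
If $H,\tilde H>1/2$, then Theorem \ref{thm:main} holds with Hypothesis \ref{hyp:count} in place of Hypothesis \ref{hyp:rank}.
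\end{theorem}

To obtain an estimator, fix test functions $\Phi^1,\Phi^2,\dots$ bounded by $1$ whose integrals determine probability measures on $(\R^m)^{\mathbb N}$. Writing $P^0_\te$ for the law $P^0$ of the model $\te$, set
$$
L_n(\te)=\sum_{i\ge1}2^{-i}\Big(\overline{\Phi^i_n}-\int\Phi^i\,dP^0_\te\Big)^2 .
$$
Here observations after time $t_n$ are replaced by $0$, so that $L_n$ only uses $X_0,\dots,X_n$.

\begin{theorem}\label{thm:lse}
Let $\Theta$ be a compact metric space of models of the same dimension, on which the constants in Hypothesis \ref{hyp:model}, including the Lipschitz constant of each $Q\phi$, are uniform. Let $H$, $\si$, $b(x)$ and $Q\phi(x)$ be continuous in $\te$ for all $x,\phi$. Assume that the true model $\te_0\in\Theta$ satisfies Hypothesis \ref{hyp:rank} with $H\neq1/2$, or that it satisfies Hypothesis \ref{hyp:count} and $H>1/2$ on $\Theta$. Let $\widehat\te_n$ minimize $L_n$ over $\Theta$. Then for every $y_0$, almost surely, every limit point of $\widehat\te_n$ is equivalent to $\te_0$.
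\end{theorem}

These results relate to earlier work as follows.

\smallskip\noindent
(i) The estimators of \cite{NT}, of Panloup, Tindel and Varvenne \cite{PTV} and of Haress and Richard \cite{HR} use exact observations of the full state and a parametric drift. Identifiability is assumed there. It is verified for drifts proportional to a scalar parameter in \cite{NT}, and for Ornstein-Uhlenbeck processes and their small perturbations in \cite{PTV,HR}. Partial observation is treated in \cite{BK} for linear systems in continuous time. See \cite{ABP} for a recent survey.

\smallskip\noindent
(ii) For Brownian noise, Hasan et al.\ \cite{HPFT} identify a latent SDE up to isometry, in the Euler approximation and with an injective sensor. Wang et al.\ \cite{W} use an invertible sensor and two diffusion regimes. Gassiat, Le Corff and Leh\'ericy \cite{GLL} separate a dependent signal from additive errors of unknown law. For \eqref{eq:sensor} their result concerns the law of the signal $g(\oy_{t_k})$, and not the equation behind it.

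\smallskip\noindent
(iii) Proposition \ref{prop:generic} is in the spirit of Takens' theorem \cite{Ta} for deterministic systems. Theorem \ref{thm:main} resembles the uniqueness of minimal realizations in control theory \cite{Su}, where however the input-output map is given. Our main step, Theorem \ref{thm:rigid}, recovers that map, up to a linear filter, from the law of the sampled output alone.

\smallskip\noindent
(iv) We borrow several ideas. The expansion in Proposition \ref{prop:expansion} carries the Hermite rank reduction of \cite{DM} to all orders, and is modelled on operator expansions in field theory \cite{Wi}. Steering by impulses is a standard device of control theory. The mechanism of Lemma \ref{lem:transfer}, that slowly varying shifts govern the large deviations of long-range Gaussian fields, appears in \cite{BD}.

\smallskip
Some comments on the assumptions are in order.

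\smallskip\noindent
(a) A condition like Hypothesis \ref{hyp:rank} or \ref{hyp:count} is needed. The sum of two independent copies of a fractional Ornstein-Uhlenbeck process is again such a process, so this two-dimensional model cannot be told from a one-dimensional one. The condition $H\ne1/2$ is needed too, see Remark \ref{rem:half}.

\smallskip\noindent
(b) For $H>1/2$ the functions $\mu_\Phi$ are analytic. So for $d=1$, Hypothesis \ref{hyp:count} only says that $P^c$ depends on $c$. It holds for $X_k=|Y_{t_k}|$, because the stationary mean of $b(Y)$ under the drift $b+\si c$ is $-\si c$. If $b$ is odd, this sensor violates Hypothesis \ref{hyp:rank}.

\smallskip\noindent
(c) We do not obtain a rate for $\widehat\te_n$, and we do not treat singular $\si$ or non-contractive drifts.

\medskip
As an example in which one coordinate is never seen, take $H>1/2$ and
$$
dY^1_t=\big(-Y^1_t+\log(1+e^{Y^2_t})\big)dt+dB^1_t,\qquad dY^2_t=-Y^2_t\,dt+dB^2_t,\qquad X_k=Y^1_{t_k}.
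$$
Under $P^c$ the variance of $X_0$ is a smooth function of $c_2$ with different limits at $\pm\infty$, and the mean is $c_1$ plus a function of $c_2$. Hypothesis \ref{hyp:count} follows. Hence the samples of $Y^1$ determine the equation of $Y^2$ and the nonlinear coupling, in the sense of Theorem \ref{thm:long}.

Section \ref{sec:aux} collects the tools, of which the main one is an expansion of correlations at large distances. The results stated above are proved in Section \ref{sec:proofs}.

\section{Auxiliary Results}\label{sec:aux}

The letters $C$ and $\kappa$ denote positive constants that may change from line to line, and $\|\cdot\|_p$ is the norm of $L^p(\bp)$.

\subsection{Stationary and Forced Solutions}\label{sec:erg}
Let $\Omega$ be the space of continuous paths $\omega:\R\to\R^d$ of polynomial growth with $\omega_0=0$. Let $\bp$ be the law of two-sided fBm and $B$ the canonical process. The shifts $\theta_t\omega=\omega_{t+\cdot}-\omega_t$ are mixing, because the correlations of the Gaussian increments tend to zero.

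A \emph{force} is a function $\eta:\R\to\R^d$ such that $\int_{-r}^r|\eta|$ is finite and grows at most polynomially. We write $\omega\oplus\eta=\omega+\int_0^\cdot\eta$, and regard $c\in\R^d$ as a constant force. If $y,y'$ solve the equation driven by $\omega\oplus\eta$ and $\omega\oplus\eta'$, then differentiating $|y-y'|^2$ gives
\begin{equation}\label{eq:contr}
|y_t-y'_t|\le e^{-\la(t-s)}|y_s-y'_s|+\int_s^te^{-\la(t-u)}|\si(\eta_u-\eta'_u)|\,du,\qquad s\le t.
\end{equation}

We recall the construction of $\oy$, cf.\ \cite{GKN}. The stationary Gaussian process $O_t=\si\int_{-\infty}^te^{u-t}(\omega_t-\omega_u)\,du$ solves the equation with force $-\si^{-1}(O+b(O))$. By \eqref{eq:contr}, the unforced solutions started from $O_s$ at time $s$ converge as $s\to-\infty$ to a solution $\oy$ on $\R$, and
$$
|\oy_t-O_t|\le\int_{-\infty}^te^{-\la(t-u)}|O_u+b(O_u)|\,du .
$$
It is the only solution of polynomial growth. Thus $\oy_t=\oy_0\circ\theta_t$, and $\oy_0$ has all moments. The forced solutions $Y^\eta(\omega)=\oy(\omega\oplus\eta)$ satisfy
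\begin{equation}\label{eq:force}
|Y^\eta_t-Y^{\eta'}_t|\le\int_{-\infty}^te^{-\la(t-u)}|\si(\eta_u-\eta'_u)|\,du .
\end{equation}

For a test function $\Phi$ put
$$
F_\Phi=\prod_{j=0}^{\ell}Q\phi_j(\oy_{t_j}),\qquad G_n=\frac1n\sum_{k=0}^{n-1}F_\Phi\circ\theta_{t_k}.
$$
Then $\mu_\Phi(c)=\be F_\Phi(B\oplus c)$, and
\begin{equation}\label{eq:lip}
|F_\Phi(\omega\oplus\eta)-F_\Phi(\omega)|\le C\int_\R e^{-\la|s|}|\eta_s|\,ds .
\end{equation}
Given $B$, the summands of $\overline\Phi_n$ in one residue class modulo $\ell+1$ are independent. In the stationary regime Hoeffding's inequality thus gives, for each $\ep>0$,
\begin{equation}\label{eq:hoeff}
\bp\big(|\overline\Phi_n-G_n|>\ep\,\big|\,B\big)\le Ce^{-\kappa n}.
\end{equation}
With the ergodic theorem we obtain
\begin{equation}\label{eq:lln}
\overline\Phi_n\to\mu_\Phi(0)\qquad\text{a.s.}
\end{equation}
By \eqref{eq:contr}, the same argument applies to the solution started from any $y_0$.

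\subsection{The Cameron-Martin Space and All-Pass Filters}\label{sec:cm}
For the standard Gaussian facts used here see \cite{Bo,Ja}. Write $\eta_t=\int e^{i\xi t}\hat\eta(\xi)\,d\xi$, and let $\mathcal K_0$ be the set of forces with $\hat\eta\in\mathcal C_c^\infty$. The Cameron-Martin space $\mathcal K$, expressed in terms of forces, is the completion of $\mathcal K_0$ for
$$
\|\eta\|_*^2=c_H\int_\R|\hat\eta(\xi)|^2|\xi|^{2H-1}d\xi .
$$
There is an isometry $Z$ from $\mathcal K$ onto the Gaussian space of $B$ such that $\be[Z(\eta)B_t]=\int_0^t\eta$. The law of $B\oplus\eta$ has density $\ce(Z(\eta))$, where $\ce(Z)=\exp(Z-\frac12\be Z^2)$. We have $\|\ce(Z)\|_2^2=\exp(\be|Z|^2)$, also for complex $Z$. Wick products satisfy $\|\wick{Z_1\cdots Z_k}\|_2\le\sqrt{k!}\prod\|Z_j\|_2$.

Fix $\rho\in\mathcal C_c^\infty(\R;[0,1])$ equal to $1$ on $[-1,1]$, and set $\rho_r=\rho(\cdot/r)$. By scaling,
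\begin{equation}\label{eq:cost}
\|c\rho_r\|_*^2=C|c|^2r^{2-2H}.
\end{equation}
We shall also use Gaussian concentration \cite[Section 4.5]{Bo}. If a measurable functional $G$ of a Gaussian process is $L$-Lipschitz along its Cameron-Martin space, then
\begin{equation}\label{eq:conc}
\bp(|G-\be G|>x)\le2\exp(-x^2/2L^2).
\end{equation}

An \emph{all-pass filter} is a smooth map $\xi\mapsto U(i\xi)$ into the unitary $d\times d$ matrices, with $U(-i\xi)=\overline{U(i\xi)}$. It acts by $\widehat{U\eta}(\xi)=U(i\xi)\hat\eta(\xi)$. This action preserves $\mathcal K_0$, commutes with translations, and is a surjective isometry of both $\mathcal K$ and $L^2(\R;\R^d)$. Replacing $Z$ by $Z\circ U^{-1}$ therefore defines a new fBm $UB$, with $Z(U\eta)(UB)=Z(\eta)(B)$. For $t\in\R$ and $\eta\in\mathcal K_0$ we have
\begin{equation}\label{eq:UB}
U(\theta_tB)=\theta_t(UB),\qquad U(B\oplus\eta)=UB\oplus U\eta\qquad\text{a.s.}
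\end{equation}

\subsection{Local Functionals and their Symbols}\label{sec:local}
Let $\cf_r$ and $\mathcal H_r$ be the $\si$-field and the Gaussian space generated by $\{B_t;\,|t|\le r\}$, and set $F_r=\be[F|\cf_r]$. We call a random variable $F$ \emph{local} if it has all moments and, for some $K,\kappa>0$,
$$
\|F-F_r\|_2\le Ke^{-\kappa r},\qquad r\ge1 .
$$

For $\eta\in\mathcal C^1(\R;\R^d)$ let $Z_r(\eta)$ be the element of $\mathcal H_r$ with $\be[Z_r(\eta)B_t]=\int_0^t\eta$ for $|t|\le r$. It equals $\be[Z(\eta')|\cf_r]$ for any compactly supported Lipschitz $\eta'$ that agrees with $\eta$ on $[-r,r]$. Since $\|\eta'\|_*\le C(\|\eta'\|_{L^1}+\|\eta'\|_{H^1})$, we get
\begin{equation}\label{eq:Zr}
\|Z_r(\eta)\|_2\le Cr\|\eta\|_{\mathcal C^1[-r,r]},\qquad r\ge1 .
\end{equation}
We extend $Z_r$ complex linearly. For local $F$ define $T_0F=\be F$ and
$$
T_kF(\eta_1,\dots,\eta_k)=\lim_{r\to\infty}\be[FW_r],\qquad W_r=\wick{Z_r(\eta_1)\cdots Z_r(\eta_k)} .
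$$
The process $W_r$ is a martingale. So for $r\le r'\le r+1$,
\begin{equation}\label{eq:tele}
|\be[FW_{r'}]-\be[FW_r]|=|\be[(F-F_r)W_{r'}]|\le Ke^{-\kappa r}\sqrt{k!}\prod_j\|Z_{r'}(\eta_j)\|_2 .
\end{equation}
Hence the limit exists if $|\eta_j(t)|+|\dot\eta_j(t)|\le Ce^{\kappa|t|/2k}$. In particular the multilinear forms
$$
f_k(z_1,\dots,z_k)(v_1,\dots,v_k)=T_kF(e^{z_1\cdot}v_1,\dots,e^{z_k\cdot}v_k),\qquad v_j\in\mathbb C^d,
$$
are holomorphic on $\{|\mathrm{Re}\,z_j|<\kappa/2k\}$, as locally uniform limits of entire functions. We call them the \emph{kernels} of $F$. For $\eta\in\mathcal K_0$ we have $Z_r(\eta)=\int Z_r(e^{i\xi\cdot}\hat\eta(\xi))\,d\xi$ and $Z_r(\eta)\to Z(\eta)$. So for $\eta_j\in\mathcal K_0$,
\begin{equation}\label{eq:chaos}
\be\big[F\,\wick{Z(\eta_1)\cdots Z(\eta_k)}\big]=\int_{\R^k}f_k(i\xi)\big(\hat\eta_1(\xi_1),\dots,\hat\eta_k(\xi_k)\big)\,d\xi .
\end{equation}
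The row vector $\chi(F)=f_1(0)$ will play a special role.

We encode the Taylor series of all the kernels in one object. Let $u_j=(u_j^a)_{a\le d}$, $j\ge0$, be indeterminates, to be thought of as the derivatives of a force at time $0$. Let $e_{j,a}(t)=(t^j/j!)\,e_a$, where $(e_a)$ is the canonical basis. The \emph{symbol} of $F$ is the formal series
$$
S_F(u)=\sum_{k\ge0}\frac1{k!}\sum_{(j_i,a_i)_{i\le k}}T_kF(e_{j_1,a_1},\dots,e_{j_k,a_k})\,u_{j_1}^{a_1}\cdots u_{j_k}^{a_k}.
$$
Put $\Delta=1-H$. We give $u^a_j$ the \emph{weight} $\Delta+j$, and add weights in products. Only finitely many monomials have weight below a given bound, and $S_F=\be F+\chi(F)u_0+(\text{terms of weight}>\Delta)$.

\begin{lemma}\label{lem:sde-local}
Let $F=f(\oy_{t_0},\dots,\oy_{t_\ell})$, where $|f(x)-f(y)|\le L(1+|x|+|y|)^N|x-y|$, and let $\mu(c)=\be F(B\oplus c)$. Then $F$ is local, $\frac d{ds}\mu(sc)|_{s=0}=\chi(F)c$, and
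\begin{equation}\label{eq:interp}
|\chi(F)|\le C\big(r\|F\|_2+Le^{-\la r/2}\big),\qquad r\ge1,
\end{equation}
with $C$ independent of $f$. If $H>1/2$, then $\mu$ is real analytic on $\R^d$.
\end{lemma}

\begin{proof}
Compare $\oy$, using \eqref{eq:contr}, with the solution started from $0$ at time $-r$. This gives $\|F-F_r\|_2\le CLe^{-\la r}$. Then \eqref{eq:interp} follows from \eqref{eq:Zr} and \eqref{eq:tele}.

By \eqref{eq:force}, for fixed $c$, $|s|\le1$ and $r\ge t_\ell$,
\begin{equation}\label{eq:cut}
|\mu(sc)-\be F(B\oplus sc\rho_r)|\le C|s|e^{-\la r}.
\end{equation}
The derivative of $\be F(B\oplus sc\rho_r)$ at $s=0$ is
$$
\be[FZ(c\rho_r)]=\be[FZ_r(c)]+\be[(F-F_r)Z(c\rho_r)] .
$$
By \eqref{eq:cost} it tends to $\chi(F)c$, which proves the formula for the derivative.

Let $H>1/2$. The function $\mu_r(c)=\be[F\ce(Z_r(c))]$ is entire. As in \eqref{eq:tele}, we have $|\mu_{r+1}(c)-\mu_r(c)|\le C\exp(-\la r+C|c|^2r^{2-2H})$. For real $c$ the same bound holds for $\be F(B\oplus c\rho_r)-\mu_r(c)=\be[(F-F_r)\ce(Z(c\rho_r))]$. Since $2-2H<1$, the $\mu_r$ converge locally uniformly on $\mathbb C^d$. By \eqref{eq:cut} the limit extends $\mu$.
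\end{proof}

\subsection{Correlations at Large Distances}
Away from the diagonal, the covariance of fractional noise is $\gamma(t)=H(2H-1)|t|^{-2\Delta}$. For distinct reals $\tau_1,\dots,\tau_n$ and formal series $S_1,\dots,S_n$, define the \emph{bracket}
\begin{gather*}
[S_1,\dots,S_n]_\tau=e^{\mathcal D}\prod_{p=1}^nS_p(u^{(p)})\Big|_{u=0},\\
\mathcal D=\sum_{p<q}\sum_{j,l,a}\partial_{\tau_p}^j\partial_{\tau_q}^l\gamma(\tau_p-\tau_q)\,\frac{\partial^2}{\partial u_j^{(p),a}\,\partial u_l^{(q),a}} .
\end{gather*}
For monomials this is Wick's rule: one sums over all pairings of the variables in which no pair lies within one factor. Let $[\cdots]^w_\tau$ be the contribution of the monomials of total weight $w$. It is a finite sum, homogeneous of degree $-w$ in $\tau$. Identities between brackets are understood weight by weight.

\begin{proposition}\label{prop:expansion}
Let $F^1,\dots,F^n$ be local and let $\tau_1,\dots,\tau_n$ be distinct. For every $w_0>0$ we have, as $L\to\infty$,
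$$
\be\prod_{p=1}^nF^p\circ\theta_{L\tau_p}=\sum_{w\le w_0}L^{-w}\,[S_{F^1},\dots,S_{F^n}]^w_\tau+o(L^{-w_0}).
$$
\end{proposition}

\begin{proof}
We may assume $n\ge2$. Set $r=(\log L)^2$ and $G^p=F^p_r$. By interpolation $\|F^p-G^p\|_n\le Ce^{-\kappa r}$. By \eqref{eq:tele}, each coefficient of $S_{F^p}-S_{G^p}$ obeys a bound of the same form. These errors are smaller than any power of $1/L$, so we may replace $F^p$ by $G^p$ on both sides.

For large $L$ the windows $L\tau_p+[-r,r]$ are far apart. Expand $\gamma(L\tau_p-L\tau_q+s-s')$ in powers of $s,s'\in[-r,r]$. For increments $Z,Z'$ of $B$ in $[-r,r]$ this gives $\be[(Z\circ\theta_{L\tau_p})(Z'\circ\theta_{L\tau_q})]=\langle\Gamma_{pq},Z\otimes Z'\rangle$, where
\begin{equation}\label{eq:Gamma}
\Gamma_{pq}=\sum_{j,l,a}(-1)^l\gamma^{(j+l)}(L\tau_p-L\tau_q)\,Z_r(e_{j,a})\otimes Z_r(e_{l,a}).
\end{equation}
We have $|\gamma^{(i)}(t)|\le C(i+1)!\,|t|^{-2\Delta-i}$. By \eqref{eq:Zr}, the term $(j,l,a)$ thus has norm at most $Cr^2L^{-2\Delta}(Cr/L)^{j+l}$. So the series converges in $\mathcal H_r\otimes\mathcal H_r$, and the covariance formula extends to all $Z,Z'\in\mathcal H_r$.

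Define $g^p_k\in\mathcal H_r^{\otimes k}$ by $\langle g^p_k,Z_1\otimes\dots\otimes Z_k\rangle=\be[G^p\wick{Z_1\cdots Z_k}]$. Then $\|g_k^p\|\le\sqrt{k!}\,\|G^p\|_2$. We claim that
\begin{equation}\label{eq:diagram}
\be\prod_pG^p\circ\theta_{L\tau_p}=\sum_{(k_{pq})_{p<q}}\frac1{\prod_{p<q}k_{pq}!}\Big\langle\bigotimes_pg^p_{k_p},\ \bigotimes_{p<q}\Gamma_{pq}^{\otimes k_{pq}}\Big\rangle .
\end{equation}
Here $k_{qp}=k_{pq}$, $k_p=\sum_{q\ne p}k_{pq}$, and each $\Gamma_{pq}$ is contracted with one slot of $g^p$ and one slot of $g^q$. Since $k_p!\le n^{k_p}\prod_qk_{pq}!$, the general term is bounded by
$$
\prod_p\|G^p\|_2\prod_{p<q}(n\|\Gamma_{pq}\|)^{k_{pq}} .
$$
For large $L$, both sides of \eqref{eq:diagram} are therefore continuous multilinear forms on $L^n(\cf_r)$. For $G^p=\ce(Z^p)$ with $Z^p\in\mathcal H_r$, both equal $\exp\sum_{p<q}\langle\Gamma_{pq},Z^p\otimes Z^q\rangle$. Such exponentials span a dense subspace, which proves the claim.

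Inserting \eqref{eq:Gamma} into \eqref{eq:diagram} produces exactly the series $[S_{G^1},\dots,S_{G^n}]_{L\tau}$. Let $w_1$ be the smallest weight above $w_0$. Choose $\delta>0$ with $(1-\delta)w_1>w_0$, and put $x=L^{\delta-1}$. For large $L$ the series is dominated term by term by
$$
C\prod_{p<q}\sum_{k\ge0}\Big(d\sum_{j,l}x^{2\Delta+j+l}\Big)^k ,
$$
where the exponent of $x$ is the weight. This majorant converges for small $x$. Its terms of weight above $w_0$ therefore sum to $O(x^{w_1})=o(L^{-w_0})$.
\end{proof}

\section{Proof of Theorems \ref{thm:main}, \ref{thm:long} and \ref{thm:lse}}\label{sec:proofs}

\subsection{A Rigidity Theorem for Fractional Noise}
The following result does not refer to the SDE. It turns an equality in law on a grid into an almost sure equality at all real times.

\begin{theorem}\label{thm:rigid}
Let $(F^\alpha)$ and $(\tilde F^\alpha)$ be families of local functionals of fBms with parameters $(d,H)$ and $(\tilde d,\tilde H)$. Assume that $H\ne1/2$ and that the $\chi(F^\alpha)$ span $\R^d$. Assume also that, for all $n\ge1$ and $\alpha_1,\dots,\alpha_n$,
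\begin{equation}\label{eq:same}
\be\prod_{p=1}^nF^{\alpha_p}\circ\theta_{k_ph}=\be\prod_{p=1}^n\tilde F^{\alpha_p}\circ\theta_{k_ph}
\end{equation}
whenever the integers $k_p$ are far enough apart. Then $\tilde H=H$ and $\tilde d\ge d$. If $\tilde d=d$, then the $\chi(\tilde F^\alpha)$ span $\R^d$, and there is an all-pass filter $U$ such that for all $\alpha$ and all $t\in\R$
$$
F^\alpha(\theta_tB)=\tilde F^\alpha(\theta_tUB)\qquad\text{a.s.}
$$
\end{theorem}

The means agree by \eqref{eq:same}, so we may centre all the functionals. Fix $d$ indices whose $\chi(F^\alpha)$ are independent, and consider a finite set of $\nu$ indices containing them. Let $S,\tilde S$ be the corresponding $\R^\nu$-valued symbols. They have no constant term. Let $\chi,\tilde\chi$ be the matrices with rows $\chi(F^\alpha),\chi(\tilde F^\alpha)$, so that $\chi$ is injective.

Apply Proposition \ref{prop:expansion} with $\tau\in(h\mathbb Q)^n$, and with $L$ running through the multiples of a common denominator. Asymptotic expansions are unique and brackets are continuous in $\tau$. Hence
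\begin{equation}\label{eq:brackets}
[S,\dots,S]_\tau=[\tilde S,\dots,\tilde S]_\tau\qquad\text{in }(\R^\nu)^{\otimes n}
\end{equation}
for all $n$ and all distinct $\tau_p$, the right hand side being formed with $\tilde\gamma$. The next two lemmata solve this system.

\begin{lemma}\label{lem:H}
We have $\tilde H=H$ and $\chi\chi^\top=\tilde\chi\tilde\chi^\top$.
\end{lemma}

\begin{proof}
Consider one component with $\chi(F^\alpha)\ne0$. Its two-point bracket begins with $|\chi(F^\alpha)|^2\gamma\ne0$, at weight $2\Delta$. So $\tilde\gamma\ne0$, and the part $P$ of $\tilde S^\alpha$ of lowest weight has weight at most $\Delta<1$. Thus $P$ is a homogeneous polynomial in $u_0$ alone, of some degree $k\ge1$. As $[P,P]$ is a positive multiple of $\tilde\gamma^k$, we get $k\tilde\Delta=\Delta$.

At weight $4\Delta$, identity \eqref{eq:brackets} says that $[P,P,P,P]$ is the sum of the three products of two-point brackets, since this is true for a linear form. So its connected diagrams sum to zero. Suppose that $k\ge2$, and write $\tilde\gamma_{pq}=\tilde\gamma(\tau_p-\tau_q)$. A connected diagram has at most $k-1$ edges between the vertices $1$ and $2$. Those with exactly $k-1$ such edges contribute a positive multiple of
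$$
\mathrm{tr}(\Lambda^2)\,(\tilde\gamma_{12}\tilde\gamma_{34})^{k-1}(\tilde\gamma_{13}\tilde\gamma_{24}+\tilde\gamma_{14}\tilde\gamma_{23}),
$$
where $\Lambda\ne0$ is the Gram matrix of the coefficient tensors of the polynomials $\partial P/\partial u_0^a$. As $\tau_2\to\tau_1$ this term dominates all other connected diagrams, which is a contradiction. Hence $k=1$ and $\tilde H=H$. The second claim is \eqref{eq:brackets} for $n=2$ at weight $2\Delta$.
\end{proof}

In particular $\tilde\chi$ has rank $d$, so $\tilde d\ge d$. Assume from now on that $\tilde d=d$. Then $\chi=\tilde\chi U_0$ for an orthogonal matrix $U_0$.

A \emph{formal filter} is a power series $U(z)=\sum_iU_iz^i$ with real $d\times d$ coefficients such that $U(z)U(-z)^\top=I$. It acts on the indeterminates by $(Uu)_j=\sum_iU_iu_{j+i}$. Substituting $Uu$ for $u$ in all entries leaves a bracket unchanged. Indeed, the effect is to replace $\gamma(\tau_p-\tau_q)I$ by $U(\partial_{\tau_p})U(\partial_{\tau_q})^\top\gamma(\tau_p-\tau_q)$, and $\partial_{\tau_q}=-\partial_{\tau_p}$ on this function.

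\begin{lemma}\label{lem:formal}
There is a formal filter $U$ with $S=\tilde S\circ U$.
\end{lemma}

\begin{proof}
The series $\tilde S\circ U_0$ and $S$ agree at weight $\Delta$. Suppose that $U$ is a formal filter for which the lowest part $P$ of $\tilde S\circ U-S$ has weight $w>\Delta$. We shall remove $P$ by modifying $U$.

The component of weight $w+(n-1)\Delta$ of \eqref{eq:brackets} gives
\begin{equation}\label{eq:lin}
\sum_{p=1}^n[\chi u_0,\dots,P,\dots,\chi u_0]_\tau=0,
\end{equation}
with $P$ in position $p$. Let $P_k$ be the part of $P$ of degree $k\ge1$. Let $\Sigma_k$ be the left hand side of \eqref{eq:lin} with $P_k$ in place of $P$ and $n=k+1$.

For $n=k+1$, the terms of degree above $k$ do not contribute to \eqref{eq:lin}. The contribution of $P_{k'}$ with $k'<k$ is a sum over the sets of $k'+1$ vertices. Each summand is $\Sigma_{k'}$ on that set, tensored with the bracket of copies of $\chi u_0$ on the complement. By induction, $\Sigma_k=0$ for every $k$.

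Now $\Sigma_k=\sum_{p=1}^{k+1}\Sigma_{k,p}$, where in $\Sigma_{k,p}$ the vertex $p$ is joined once to each other vertex. On the set $\tau_1>\dots>\tau_{k+1}$ we thus have
$$
\Sigma_{k,p}=R_p(\tau)\prod_{q\ne p}|\tau_p-\tau_q|^{-2\Delta}
$$
with $R_p$ rational. Continue the identity $\Sigma_k=0$ analytically in $\tau_p$, along a loop that encloses $\tau_q$ and none of the other points. This multiplies $\Sigma_{k,p}$ and $\Sigma_{k,q}$ by $e^{-4\pi i\Delta}$ and leaves the other terms unchanged. The factor differs from $1$ because $H\ne1/2$. Hence
$$
\Sigma_{k,p}+\Sigma_{k,q}=0\qquad\text{for all }p\ne q .
$$

If $k\ge2$ there are at least three vertices, so every $\Sigma_{k,p}$ vanishes. The products $\prod_{q\ge2}\gamma^{(j_q)}(\tau_1-\tau_q)$ are linearly independent. Their coefficients in $\Sigma_{k,1}$ are the images under $\chi^{\otimes k}$ of the tensors $\partial_{u_{j_2}}\cdots\partial_{u_{j_{k+1}}}P_k$. As $\chi$ is injective, $P_k=0$.

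So $P=Mu_j$ for a matrix $M$, and $j=w-\Delta\ge1$ is an integer. The equation $\Sigma_1=0$ reads $M\chi^\top+(-1)^j\chi M^\top=0$. Since $\chi^\top$ is onto, $M=\chi A$ for some $A$, and then $A+(-1)^jA^\top=0$. Consequently $V(z)=\exp(-Az^j)$ is a formal filter. Replacing $U$ by $UV$ changes $\tilde S\circ U$ by $-\chi Au_j=-P$ plus terms of higher weight.

We iterate this step. If it does not terminate, then $w\to\infty$. As $V=I+O(z^{w-\Delta})$, every coefficient of $U$ stabilizes, and the limit is the required filter.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
A formal filter maps the sequence $(z^jv)_j$ to $(z^jU(z)v)_j$. In terms of kernels, Lemma \ref{lem:formal} is therefore the identity of Taylor series
\begin{equation}\label{eq:kernels}
f_k^\alpha(z)(v_1,\dots,v_k)=\tilde f_k^\alpha(z)\big(U(z_1)v_1,\dots,U(z_k)v_k\big).
\end{equation}
Let $f_1,\tilde f_1$ be the $d\times d$ matrices of first kernels for the $d$ indices fixed at the start. Then $f_1=\tilde f_1U$, and both are invertible at $0$. So $U=\tilde f_1^{-1}f_1$ does not depend on the finite set of indices, and \eqref{eq:kernels} holds for all $\alpha$.

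The same formula shows that $U$ converges near $0$ and is meromorphic in a strip around $i\R$. The relations $U(\bar z)=\overline{U(z)}$ and $U(z)U(-z)^\top=I$ persist there. So $U(i\xi)$ is unitary wherever it is finite, which excludes poles on $i\R$. Thus $U$ is an all-pass filter, and \eqref{eq:kernels} holds on $(i\R)^k$ by analyticity.

By \eqref{eq:chaos}, the variables $F^\alpha(B)$ and $\tilde F^\alpha(UB)$ now have the same scalar product with each $\wick{Z(\eta_1)\cdots Z(\eta_k)}$, $\eta_j\in\mathcal K_0$. These products are total in $L^2(\bp)$, so the two variables coincide. We conclude with \eqref{eq:UB}.
\end{proof}

\subsection{From the Filter to the Coefficients}
The arguments of this subsection are pathwise, and $L^2$ stands for $L^2(\R;\R^d)$. We use two elementary facts.

First, the closed subgroup of $\R^d$ generated by a connected set containing $0$ is connected. It is therefore a linear subspace.

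Second, solutions can be \emph{steered}. Given $t\in\R$, $v\in\R^d$ and $\eta\in L^2$, let $\eta_n=\eta+n\si^{-1}v\mathbf 1_{[t-1/n,t]}$. Then $|Y^{\eta_n}-Y^\eta|\le|v|$ by \eqref{eq:force}. So the drift terms on $[t-1/n,t]$ contribute $O(1/n)$, and
\begin{equation}\label{eq:steer}
Y_t^{\eta_n}\to Y_t^\eta+v .
\end{equation}

\begin{lemma}\label{lem:subspace}
Assume Hypothesis \ref{hyp:rank}. Let $E$ be a subspace such that $Q(x+v)=Q(x)$ for all $x\in\R^d$ and $v\in E$. Then $E=\{0\}$ in each of the following cases:

\noindent\emph{(i)} $b(x+v)-b(x)\in E$ for all $x$ and all $v\in E$.

\noindent\emph{(ii)} $b(x+v)-b(x)$ does not depend on $x$, for all $v\in E$.
\end{lemma}

\begin{proof}
Let $v\in E$. By Hypothesis \ref{hyp:rank}, if $P^{sc}=P^0$ for all real $s$ then $c=0$.

(i) Let $c=\si^{-1}v$ and $W=Y^{sc}-\oy$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Then $\Pi\dot W=\Pi(b(\oy+\Pi W)-b(\oy))$, so $\frac d{dt}|\Pi W|^2\le-2\la|\Pi W|^2$. Since $W$ is bounded on $\R$, we get $\Pi W=0$. Hence $P^{sc}=P^0$, and $v=0$.

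(ii) The map $v\mapsto a(v)=b(x+v)-b(x)$ is additive and continuous, hence linear. With $c=-\si^{-1}a(v)$ we have $Y^{sc}=\oy+sv$, so $P^{sc}=P^0$. Thus $a(v)=0$, and $v=0$ by the inward condition.
\end{proof}

The next lemma says that no force is invisible to the sensor.

\begin{lemma}\label{lem:invisible}
Assume Hypothesis \ref{hyp:rank} and fix $\omega\in\Omega$. Let $\zeta\in L^2$ be continuous, and suppose that $Q(Y_t^{\eta+s\zeta})=Q(Y_t^\eta)$ for all $t\le0$, $s\in\R$ and $\eta\in L^2$. Then $\zeta=0$ on $(-\infty,0]$.
\end{lemma}

\begin{proof}
For $t\le0$ set $W_t^{\eta,s}=Y_t^{\eta+s\zeta}-Y_t^\eta$. It is continuous in $(t,\eta,s)$, vanishes for $s=0$, and satisfies
\begin{equation}\label{eq:W}
\dot W_t^{\eta,s}=b(Y_t^\eta+W_t^{\eta,s})-b(Y_t^\eta)+s\si\zeta_t .
\end{equation}
By \eqref{eq:steer}, for each $x$ there are $\eta_n\in L^2$ with $(Y_t^{\eta_n},W_t^{\eta_n,s})\to(x,W_t^{\eta,s})$. Hence $Q(x+W_t^{\eta,s})=Q(x)$ for all $x$. So $Q$ is invariant under the closed subgroup $E_1$ generated by all the $W_t^{\eta,s}$. This subgroup is a subspace.

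Let $E_0\subset E_1$ be the closed subgroup generated by the differences $W-W'$, where $W=W_t^{\eta,s}$ and $W'=W_t^{\eta',s}$. It is also a subspace, so it contains the time derivatives of these differences. Use \eqref{eq:W}, and steer $\eta$ and $\eta'$ separately. This gives
\begin{equation}\label{eq:E0}
\big(b(x+W)-b(x)\big)-\big(b(x'+W')-b(x')\big)\in E_0,\qquad x,x'\in\R^d .
\end{equation}
Taking $x=x'$ shows that each $W-W'$ is a period of $b$ modulo $E_0$. Such periods form a closed subgroup, so Lemma \ref{lem:subspace}(i) yields $E_0=\{0\}$.

Now \eqref{eq:E0} says that $b(x+W)-b(x)$ does not depend on $x$. The vectors with this property again form a closed subgroup, so $E_1=\{0\}$ by Lemma \ref{lem:subspace}(ii). The claim follows from \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We apply Theorem \ref{thm:rigid} to the families $(F_\Phi)$ and $(\tilde F_\Phi)$. By Lemma \ref{lem:sde-local} they are local, and $\chi(F_\Phi)=\nabla\mu_\Phi(0)^\top$. When the blocks of observation times do not overlap, the two sides of \eqref{eq:same} are integrals of the same function under $P^0$ and $\tilde P^0$. Hence $\tilde H=H$ and $\tilde d\ge d$.

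Let $\tilde d=d$. Then $\tilde\te$ also satisfies Hypothesis \ref{hyp:rank}, and $Q(Y^0_t(B))=\tilde Q(\tilde Y^0_t(UB))$ a.s.\ for each $t$. By the Cameron-Martin theorem and \eqref{eq:UB}, we have for each $t$ and $\eta\in\mathcal K_0$
\begin{equation}\label{eq:io}
Q\big(Y_t^\eta(B)\big)=\tilde Q\big(\tilde Y_t^{U\eta}(UB)\big)\qquad\text{a.s.}
\end{equation}
By \eqref{eq:force}, both sides are weakly continuous in $(t,\eta)\in\R\times L^2$. So almost surely \eqref{eq:io} holds for all $t$ and all $\eta\in L^2$ at once.

\smallskip
\emph{The filter is constant.} Let $\eta_+$ be smooth with compact support in $(0,\infty)$. Then $\zeta=U\eta_+$ lies in $H^1$ and is continuous. For $t\le0$ the left hand side of \eqref{eq:io} does not change when $s\eta_+$ is added to $\eta$. Lemma \ref{lem:invisible}, applied to $\tilde\te$, gives $\zeta=0$ on $(-\infty,0]$. Thus $U$ preserves $L^2(\R_+)$. Exchanging the two models, so does $U^{-1}=U^*$.

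It follows that $U$ commutes with multiplication by $\mathbf 1_{\R_+}$, and by translation with multiplication by the indicator of any half-line. It then commutes with multiplication by every bounded function, and in particular by $e^{iat}$, $a\in\R$. So $U(i\xi)$ is a constant orthogonal matrix $U_0$, and $UB=U_0B$.

\smallskip
\emph{The change of coordinates.} Set $M=\tilde\si U_0\si^{-1}$, $b^\circ=M^{-1}\tilde b(M\cdot)$ and $Q^\circ=\tilde Q(M\cdot)$. Fix a path for which \eqref{eq:io} holds, and let $W_t^\eta=M^{-1}\tilde Y_t^{U_0\eta}-Y_t^\eta$. The noise and the force cancel in this difference, so
$$
\dot W^\eta=b^\circ(Y^\eta+W^\eta)-b(Y^\eta).
$$
The set $\mathcal W$ of all values $W_t^\eta$ is connected. So the closed subgroup $E$ generated by $\mathcal W-\mathcal W$ is a subspace, and it contains every $\dot W_t^\eta$. Steering both solutions with the same impulse gives
\begin{equation}\label{eq:final}
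Q^\circ(x+w)=Q(x),\qquad b^\circ(x+w)-b(x)\in E,\qquad x\in\R^d,\ w\in\mathcal W .
\end{equation}
Hence each element of $\mathcal W-\mathcal W$ is a period of $Q$, and a period of $b$ modulo $E$. By Lemma \ref{lem:subspace}(i), $E=\{0\}$ and $\mathcal W$ is a single point $w$. Then \eqref{eq:final} and the definition of $M$ give \eqref{eq:equiv} with $\psi(x)=M(x+w)$.
\end{proof}

\subsection{The Long Memory Case}
For $H>1/2$ the noise can imitate a constant force up to time $n$ at a cost of only $n^{2-2H}=o(n)$, by \eqref{eq:cost}. This allows us to recover the laws $P^c$ from $P^0$.

\begin{lemma}\label{lem:transfer}
Let $H,\tilde H>1/2$ and $\tilde P^0=P^0$, and assume that $P^c$ depends on $c$. Then $\tilde H=H$. Moreover there is $C$ such that for every $c\in\R^d$ we have $P^c=\tilde P^{\tilde c}$ for some $\tilde c\in\R^{\tilde d}$ with $|\tilde c|\le C|c|$.
\end{lemma}

\begin{proof}
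Fix $c\ne0$, $\ep>0$ and a finite set $\mathcal T$ of test functions. Let $A_n$ be the event that $|\overline\Phi_n-\mu_\Phi(c)|\le\ep$ for all $\Phi\in\mathcal T$.

\smallskip
\emph{Step 1: a lower bound in the first model.} If the noise is $B\oplus c\rho_{2nh}$, then the probability of $A_n$ tends to $1$, by \eqref{eq:lip}, \eqref{eq:hoeff} and the ergodic theorem. The Cameron-Martin formula, the Cauchy-Schwarz inequality and \eqref{eq:cost} give, for large $n$,
\begin{equation}\label{eq:lower}
P^0(A_n)\ge\tfrac14\exp(-K|c|^2n^{2-2H}),
\end{equation}
where $K$ does not depend on $c,\ep,\mathcal T$.

\smallskip
\emph{Step 2: the averages in the second model.} Cut the spectral representation of the noise at a frequency $\delta\in(0,1)$. This gives $\tilde B=B^\delta\oplus\zeta$ with $B^\delta$ and $\zeta$ independent. Here $B^\delta$ has stationary increments, and $\zeta$ is a smooth stationary Gaussian process with $\be|\zeta_0|+\be|\dot\zeta_0|\to0$ as $\delta\to0$. On the Cameron-Martin space of $B^\delta$ we have $\|\eta\|_{L^2}\le C_\delta\|\eta\|_*$. On that of $\zeta$ we have $\|\dot\eta\|_{L^2}\le C\|\eta\|_*$. Set
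$$
w_n(s)=\frac{\tilde\la}{2n}\sum_{k=0}^{n-1}e^{-\tilde\la|s-t_k|},\qquad\pi_n=\frac1n\sum_{k=0}^{n-1}\delta_{\zeta(t_k)} .
$$
Then $w_n$ is a probability density bounded by $C/n$.

By \eqref{eq:lip}, a force $\eta$ changes $\tilde G_n$ by at most $C\int w_n|\eta|\le Cn^{-1/2}\|\eta\|_{L^2}$. Apply \eqref{eq:conc} conditionally on $\zeta$, and combine it with \eqref{eq:hoeff}. This shows that $|\overline\Phi_n-\be[\tilde G_n|\zeta]|\le\ep/2$ outside an event of probability $Ce^{-\kappa n}$.

Next, $\tilde\mu_\Phi(a)=\be\tilde F_\Phi(B^\delta\oplus(\zeta'+a))$, where $\zeta'$ is an independent copy of $\zeta$. Compare the forces $\zeta(t_k+\cdot)$ and $\zeta'+\zeta(t_k)$ in \eqref{eq:lip}, and bound the increments of $\zeta$ by integrals of $|\dot\zeta|$. We get the first of the inequalities
\begin{gather*}
\Big|\be[\tilde G_n|\zeta]-\int\tilde\mu_\Phi\,d\pi_n\Big|\le C\,\be|\zeta_0|+C\int w_n|\dot\zeta|,\\
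\int|a|\,\pi_n(da)\le\int w_n|\zeta|+C\int w_n|\dot\zeta| ,
\end{gather*}
and the second follows from the same bound on increments. The constants here do not depend on $\delta$. The variable $\int w_n|\dot\zeta|$ has mean $\be|\dot\zeta_0|$, and \eqref{eq:conc} applies to it with $L=Cn^{-1/2}$. So we can fix $\delta$ so small that $\be|\zeta_0|\le\ep$ and, outside an event of probability $Ce^{-\kappa n}$,
\begin{equation}\label{eq:good}
\max_{\Phi\in\mathcal T}\Big|\overline\Phi_n-\int\tilde\mu_\Phi\,d\pi_n\Big|\le\ep,\qquad\int|a|\,\pi_n(da)\le\ep+\int w_n|\zeta| .
\end{equation}

Finally, the Sobolev inequality $\|\eta\|_{L^{1/(1-\tilde H)}}\le C\|\eta\|_*$ and H\"older's inequality give $\int w_n|\eta|\le Cn^{\tilde H-1}\|\eta\|_*$. By \eqref{eq:conc}, for $R>0$,
\begin{equation}\label{eq:size}
\bp\Big(\int w_n|\zeta|>\ep+R\Big)\le2\exp(-\kappa_0R^2n^{2-2\tilde H}),
\end{equation}
where $\kappa_0$ does not depend on $c,\ep,\mathcal T,\delta$.

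\smallskip
\emph{Step 3: comparison.} Since $\tilde P^0=P^0$ and $2-2H<1$, the bound \eqref{eq:lower} shows that $A_n$ meets the event \eqref{eq:good} for large $n$. So there is a probability measure $\pi$ with
\begin{equation}\label{eq:pi}
\Big|\mu_\Phi(c)-\int\tilde\mu_\Phi\,d\pi\Big|\le2\ep,\qquad\Phi\in\mathcal T .
\end{equation}
By \eqref{eq:size} we can also require $\int|a|\,\pi(da)\le2\ep+R$ in two cases: if $\tilde H<H$ and $R>0$ is arbitrary, or if $\tilde H=H$ and $R=(2K/\kappa_0)^{1/2}|c|$.

If $\tilde H<H$, let $R,\ep\to0$. As $\tilde\mu_\Phi$ is Lipschitz, we get $\mu_\Phi(c)=\tilde\mu_\Phi(0)=\mu_\Phi(0)$ for all $c$ and $\Phi$. If $\tilde H>H$, this argument with the models exchanged shows that every $\tilde\mu_\Phi$ is constant, and then so is every $\mu_\Phi$ by \eqref{eq:pi}. Both cases contradict the assumption, so $\tilde H=H$.

Now let $\ep\to0$ and let $\mathcal T$ increase to $\{\Phi^i;\,i\ge1\}$. The measures $\pi$ are tight. A limit point satisfies $P^c=\int\tilde P^a\,\pi(da)$ and $\int|a|\,\pi(da)\le R$. By \eqref{eq:lln}, the average $\overline{\Phi^i_n}$ converges a.s.\ to $\mu_{\Phi^i}(c)$ under $P^c$, and to $\tilde\mu_{\Phi^i}(a)$ under $\tilde P^a$. Hence $\tilde P^a=P^c$ for $\pi$-almost every $a$, and one such $a$ has $|a|\le R$.
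\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
In the open set of Hypothesis \ref{hyp:count}, choose a point where the span of the $\nabla\mu_\Phi$ has maximal dimension $d_0$. Choose $d_0$ test functions whose gradients are independent there. Near this point they span all the other gradients. So all the $\mu_\Phi$ are locally constant on a common level set of the chosen ones, which is a manifold of dimension $d-d_0$. Hypothesis \ref{hyp:count} forces $d_0=d$.

The determinant of these $d$ gradients is analytic by Lemma \ref{lem:sde-local}, and not identically zero. It is therefore non-zero along some sequence $c_n\to0$. The models with drift $b+\si c_n$ satisfy Hypothesis \ref{hyp:rank}. Lemma \ref{lem:transfer} gives $\tilde H=H$ and $\tilde c_n\to0$ with $P^{c_n}=\tilde P^{\tilde c_n}$.

Theorem \ref{thm:main} now yields $\tilde d\ge d$. If $\tilde d=d$, it also yields affine maps $\psi_n$ with linear parts $M_n$ such that $\tilde\si^{-1}M_n\si$ is orthogonal and
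$$
\tilde b\circ\psi_n+\tilde\si\tilde c_n=M_n(b+\si c_n),\qquad\tilde Q\circ\psi_n=Q .
$$
The sequence $\tilde b(\psi_n(0))$ is bounded, hence so is $\psi_n(0)$ by the inward condition. Any limit point of $(\psi_n)$ satisfies \eqref{eq:equiv}.
\end{proof}

\subsection{Scalar Sensors and Consistency}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Write $\chi(f)$ for $\chi(f(\oy_0))$. By \eqref{eq:interp} this map is continuous on the Banach algebra of bounded Lipschitz functions.

Suppose that $c$ is orthogonal to all the $\nabla\mu_\Phi(0)$, and test with $\cos(sx_0)$ and $\sin(sx_0)$. Since $\be e^{is\ep_0}\ne0$ for small $s$, we get $\chi(e^{isg})c=0$ for small $s$. Hence $\chi(g^k)c=0$ for all $k$. So Hypothesis \ref{hyp:rank} holds as soon as
$$
\det\big(\chi(g^{k_1}),\dots,\chi(g^{k_d})\big)\ne0
$$
for some exponents $k_i$. This determinant is a continuous polynomial in $g$. If it is non-zero for one $g$, it is non-zero on an open dense set. Polynomials are dense in $\mathcal C^1$ on compact intervals. So it suffices to find one $g$ and one $\varphi\in\mathcal C^1(\R;\R^d)$ for which the matrix $\chi(\varphi\circ g)$ is invertible.

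Stationarity gives $\be\,b(Y_0^c)=-\si c$, so $\chi(b)=-\si$ by Lemma \ref{lem:sde-local}. Compose $b$ with the projection onto a large ball, use \eqref{eq:interp}, and rescale. We obtain a Lipschitz map $f:\R^d\to[0,1]^d$ with $\chi(f)$ invertible. We now encode the coordinates of $f$ as the digits of one number.

Let $s_n$ be the continuous function that equals $\lfloor x\rfloor$ outside the intervals $(k-1/n,k)$, $k\in\mathbb Z$, and is affine on each of them. By averaging over $a\in[0,1)$, choose $a$ such that, with probability at least $1-d/n$, none of the $nf_j(\oy_0)+a$ lies in these intervals. Set
$$
g_n=\sum_{j=1}^d(n+1)^{j-1}s_n(nf_j+a).
$$
Let $\varphi_n:\R\to[0,1]^d$ be a $\mathcal C^1$ map with $|\varphi_n'|\le C$ that sends each integer in $[0,(n+1)^d)$ to its vector of digits in base $n+1$, divided by $n$. Then $\varphi_n\circ g_n-f$ has Lipschitz constant at most $Cn^{d+1}$, and $\|(\varphi_n\circ g_n-f)(\oy_0)\|_2\le Cn^{-1/2}$. By \eqref{eq:interp} with $r=(\log n)^2$, we get $\chi(\varphi_n\circ g_n)\to\chi(f)$. This matrix is thus invertible for large $n$.
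\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lse}]
We first check that $\te\mapsto\int\Phi\,dP^0_\te$ is continuous. Replacing $\oy$ by the solution started from $0$ at time $-r$ causes an error of at most $Ce^{-\la r}$, uniformly on $\Theta$. On a bounded interval that solution is jointly continuous in the coefficients and the driving path. The law of the path is weakly continuous in $H$, so continuity follows.

By \eqref{eq:lln}, almost surely $L_n$ converges uniformly on $\Theta$ to the continuous function
$$
L(\te)=\sum_{i\ge1}2^{-i}\Big(\int\Phi^i\,dP^0_{\te_0}-\int\Phi^i\,dP^0_\te\Big)^2 .
$$
Since $L_n(\widehat\te_n)\le L_n(\te_0)\to0$, every limit point $\te$ of $\widehat\te_n$ has $L(\te)=0$, that is, $P^0_\te=P^0_{\te_0}$. By Theorem \ref{thm:main} or Theorem \ref{thm:long}, $\te$ is equivalent to $\te_0$.
\end{proof}

\begin{remark}\label{rem:half}
For $H=1/2$ the conclusions fail even when the full state is observed without error, because of aliasing \cite{Ph}. Take $d=2$, $\si=I$ and $Q(x)=\delta_x$, and let $J$ be the rotation by a right angle. The drifts $-x$ and $-x+(2\pi/h)Jx$ give the same Gaussian autoregression at the times $t_k$. Both models satisfy Hypotheses \ref{hyp:rank} and \ref{hyp:count}, and they are not equivalent. In this case $\gamma=0$, so every term of positive weight in Proposition \ref{prop:expansion} vanishes.
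\end{remark}

\end{document}
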